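\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}{\mathcal{M}_1^+}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Duality for Regularized Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized Wasserstein barycenter can be computed from dual potentials, with no discretization of its support. This rests on a duality theorem of Li, Genevay, Yurochkin and Solomon, whose proof combines infinite-dimensional convex duality with the duality theorem for regularized transport. We give a direct proof that uses neither. The densities associated with nearly optimal potentials form a Cauchy sequence, and a single inequality shows that their limit is both feasible and optimal. The argument treats entropic and quadratic regularization together and applies to every nonnegative Borel cost. Its main tools are the completeness of $L^2$ and Fatou's lemma.
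\end{abstract}

\section{Introduction}
Many statistical tasks end with several probability distributions that have to be merged into one, such as posteriors fitted to different parts of a data set. The \emph{Wasserstein barycenter}~\cite{AC11} merges them by minimizing a weighted sum of transport costs to the inputs.

The unknown in this minimization is a measure, which is awkward to represent. Li, Genevay, Yurochkin and Solomon~\cite{LGYS20} regularize each transport problem against a fixed reference measure and pass to a dual problem whose unknowns are continuous functions. Their main theorem says that the two problems have the same value, that a barycenter exists, and that optimal potentials also solve each individual dual transport problem. In this work we prove that theorem from basic measure theory.

\textbf{Contributions.}
Our proof constructs the optimal transport plans from a maximizing sequence of the dual problem. It has two main steps, each a short computation. Since the \emph{square root} of the dual regularizer is convex, the densities associated with the sequence converge. Mixing the sequence with an arbitrary family of potentials then gives one inequality that contains both the marginal constraints and the optimality of the limit. We use no separation or minimax theorem, no compactness argument, no bounds on the potentials, and no earlier duality theorem.

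\textbf{Related Work.}
The proof in~\cite{LGYS20} checks six hypotheses of an abstract duality theorem from~\cite{ET99}, represents the multiplier as a measure, and identifies the resulting problem by quoting strong duality for regularized transport. That duality is in turn usually derived from Fenchel duality and a formula for the conjugate of an integral functional~\cite{CLMW19,LM20}. One could apply those two results to all the transport plans at once, but they would still carry the substance of the proof.

A second route to duality is to construct optimal potentials first. Di Marino and Gerolin~\cite{DG20} do this for general convex regularizers through generalized $c$-transforms, a priori bounds and weak compactness. Nutz~\cite{Nut24} handles quadratically regularized transport by approximating it with problems that have finitely many constraints. For entropic barycenters with continuous costs, Gamage~\cite{Gam26} obtains continuous optimal potentials from two transforms and the Arzel\`a--Ascoli theorem, and quotes the equality of values from~\cite{LGYS20}. These works establish dual attainment, which the theorem considered here does not assert and our proof does not need.

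Both of our steps adapt classical ideas. The first is a version of the parallelogram argument for Hilbert space projections, which Csisz\'ar~\cite{Csi75} carried over to relative entropy. Its closest relative on the dual side is the generalized dual solution of Csisz\'ar and Mat\'u\v{s}~\cite[Section~9]{CM12}, developed for finitely many moment constraints. For entropic transport and barycenters it is also known that nearly optimal potentials give nearly optimal plans~\cite{KMU+24,BG27}. There this is deduced after duality has been established, whereas we use it to prove duality. The second step is the perturbation argument from the proof of the minimax theorem for strictly convex functions, usually attributed to Shiffman; see~\cite[Chapter~VI]{ET99}. That argument normally relies on a maximizer and on compactness. Here the first step replaces both.

\section{Background on Optimal Transport}
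Let $\X\subset\RR^d$ be compact and let $c:\X\times\X\to[0,\infty)$ be Borel measurable. We write $\prob(\X)$ for the Borel probability measures on $\X$, $C(\X)$ for the continuous real functions, and $\Pi(\mu,\nu)$ for the measures on $\X^2$ with marginals $\mu$ and $\nu$. We also write $(f\oplus g)(x,y)=f(x)+g(y)$.

Fix $\epsilon>0$. The regularizer $R:[0,\infty)\to\RR$ and the dual regularizer $R^*:\RR\to[0,\infty)$ are given by either row of the following table, with $0\ln 0=0$:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
 & R(h) & R^*(t) & (R^*)'(t) & \psi(t):=\sqrt{R^*(t)}\\ \hline
\text{entropic} & \epsilon(h\ln h-h) & \epsilon e^{t/\epsilon} & e^{t/\epsilon} & \sqrt{\epsilon}\,e^{t/(2\epsilon)}\\
\text{quadratic} & \epsilon h^2/2 & (t_+)^2/(2\epsilon) & t_+/\epsilon & t_+/\sqrt{2\epsilon}
\end{array}
\end{equation}
In both rows $R$ is continuous and bounded below, the other three functions are nonnegative and nondecreasing, and $R^*$ and $\psi$ are convex. Minimizing $R(h)-th$ over $h\ge0$ gives Young's inequality:
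\begin{equation}\label{eq:young}
R(h)-th\ \ge\ -R^*(t)\qquad(h\ge0,\ t\in\RR),\qquad\text{with equality at } h=(R^*)'(t).
\end{equation}

For $\mu,\nu\in\prob(\X)$ and a reference measure $\xi\in\prob(\X^2)$, the regularized transport cost is
\begin{equation}\label{eq:W}
W_R^\xi(\mu,\nu):=\inf\left\{\int\bigl(ch+R(h)\bigr)\dd\xi\ :\ 0\le h\in L^1(\xi),\ h\xi\in\Pi(\mu,\nu)\right\},
\end{equation}
where $\inf\varnothing=+\infty$. Its dual problem is to maximize, over $f,g\in C(\X)$, the finite quantity
\begin{equation}\label{eq:Wdual}
D^\xi_{\mu,\nu}(f,g):=\int f\dd\mu+\int g\dd\nu-\int R^*(f\oplus g-c)\dd\xi .
\end{equation}
Put $t=f\oplus g-c$ in~\eqref{eq:young}, with $h$ admissible in~\eqref{eq:W}, and integrate against $\xi$. This gives \emph{weak duality},
\begin{equation}\label{eq:weak}
D^\xi_{\mu,\nu}(f,g)\le W_R^\xi(\mu,\nu),
\end{equation}
which is all that we will need about regularized transport.

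\section{Regularized Wasserstein Barycenters}
We now state the theorem of~\cite{LGYS20} and describe how the proof produces the barycenter.

\subsection{The primal and dual barycenter problems}
Fix inputs $\mu_1,\dots,\mu_n\in\prob(\X)$, weights\footnote{The weights need not sum to one. An index of weight zero appears in neither problem and can be deleted. Its potentials are arbitrary, so the last assertion of the theorem can only concern indices of positive weight.} $\lambda_1,\dots,\lambda_n>0$, and a support measure $\eta\in\prob(\X)$. Set $\xi_i:=\mu_i\otimes\eta$. The regularized barycenter problem is
\begin{equation}\label{eq:primal}
\inf_{\nu\in\prob(\X)}\ \sum_{i=1}^n\lambda_iW_R^{\xi_i}(\mu_i,\nu).
\end{equation}

\begin{theorem}[\cite{LGYS20}]\label{thm:main}
The infimum in~\eqref{eq:primal} is attained and equals
\begin{equation}\label{eq:dual}
\sup_{\substack{\{(f_i,g_i)\}_{i=1}^n\subset C(\X)^2\\ \sum_{i}\lambda_ig_i=0}}\ \sum_{i=1}^n\lambda_i\left(\int f_i\dd\mu_i-\int R^*(f_i\oplus g_i-c)\dd\xi_i\right).
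\end{equation}
For any solution $\{(f_i,g_i)\}_{i=1}^n$ of~\eqref{eq:dual}, any solution $\nu$ of~\eqref{eq:primal}, and every $i$,
\begin{equation}\label{eq:each}
D^{\xi_i}_{\mu_i,\nu}(f_i,g_i)=\sup_{f,g\in C(\X)}D^{\xi_i}_{\mu_i,\nu}(f,g)=W_R^{\xi_i}(\mu_i,\nu).
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\begin{rem}
In~\cite{LGYS20} the cost is symmetric, and the proof uses that it is bounded. We need neither property, nor continuity.
\end{rem}

\subsection{Recovering the barycenter}
Potentials that are admissible in~\eqref{eq:dual} define measures
\begin{equation}\label{eq:plans}
(R^*)'(f_i\oplus g_i-c)\,\xi_i,\qquad i=1,\dots,n,
\end{equation}
which in general have the wrong marginals. Suppose that the optimal value is finite, as it is for bounded $c$. Steps~1--3 of the proof show that along \emph{every} maximizing sequence of~\eqref{eq:dual}, these measures converge in total variation to optimal plans $\pi_i\in\Pi(\mu_i,\nu^*)$, where $\nu^*$ solves~\eqref{eq:primal}. The potentials themselves need not converge. If~\eqref{eq:dual} has a solution, the constant sequence shows that~\eqref{eq:plans} equals $\pi_i$. This is the recovery formula used in~\cite{LGYS20}.

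\section{Conclusion}
Strong duality and the existence of a regularized barycenter both follow from the convergence of the densities along a dual maximizing sequence. The particular form of the regularizer matters only in proving this convergence, where we use that $\sqrt{R^*}$ is convex and that $(R^*)'$ is proportional to $R^*$ or to $\sqrt{R^*}$. Other regularizers would need a substitute for that step. As in~\cite{LGYS20}, the existence of continuous optimal potentials is not claimed; see~\cite{Gam26} for the entropic case.

\appendix
\numberwithin{equation}{section}
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
We place the $n$ transport problems on one space $\{1,\dots,n\}\times\X^2$, with the finite measure $m:=\sum_i\lambda_i\,\delta_i\otimes\xi_i$. Let $U$ be the vector space of functions
\[
u(i,x,y)=f_i(x)+g_i(y),\qquad f_i,g_i\in C(\X),\quad \textstyle\sum_i\lambda_ig_i=0 .
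\]
Each $u\in U$ is bounded, and $\int u\dd m=\sum_i\lambda_i\int f_i\dd\mu_i$. Hence~\eqref{eq:dual} is
\[
S:=\sup_{u\in U}D(u),\qquad D(u):=\int\bigl(u-R^*(u-c)\bigr)\dd m,
\]
where $D$ is finite and concave. For every $\nu\in\prob(\X)$, the constraint $\sum_i\lambda_ig_i=0$ and~\eqref{eq:weak} give
\begin{equation}\label{eq:weaksum}
D(u)=\sum_i\lambda_iD^{\xi_i}_{\mu_i,\nu}(f_i,g_i)\le\sum_i\lambda_iW_R^{\xi_i}(\mu_i,\nu).
\end{equation}
If $S=+\infty$, then every $\nu$ has value $+\infty$ and~\eqref{eq:dual} has no solution, so the theorem holds. Assume from now on that $S<\infty$, and call a sequence $(u_k)$ in $U$ \emph{maximizing} if $D(u_k)\to S$.

For $u\in U$ and $0\le h\in L^1(m)$, define
\[
L(h,u):=\int\bigl(ch+R(h)+u(1-h)\bigr)\dd m,\qquad H_u:=(R^*)'(u-c).
\]
The function $H_u$ is nonnegative and bounded. By~\eqref{eq:young}, the integrand of $L$ is at least the bounded function $u-R^*(u-c)$, with equality when $h=H_u$. Thus
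\begin{equation}\label{eq:L}
L(h,u)\ge D(u)=L(H_u,u).
\end{equation}

\medskip\noindent
\emph{Step 1: there is $H\ge0$ such that $H_{u_k}\to H$ in $L^1(m)$ for every maximizing sequence.}

Since $\psi=\sqrt{R^*}$ is nonnegative and convex, for all $s,t\in\RR$,
\[
R^*\Bigl(\frac{s+t}{2}\Bigr)\le\Bigl(\frac{\psi(s)+\psi(t)}{2}\Bigr)^2=\frac{R^*(s)+R^*(t)}{2}-\frac{(\psi(s)-\psi(t))^2}{4}.
\]
Take $s=u-c$ and $t=v-c$ with $u,v\in U$, and integrate:
\begin{equation}\label{eq:cauchy}
\frac14\bigl\|\psi(u-c)-\psi(v-c)\bigr\|_{L^2(m)}^2\le D\Bigl(\frac{u+v}{2}\Bigr)-\frac{D(u)+D(v)}{2}\le S-\frac{D(u)+D(v)}{2}.
\end{equation}
So $\psi(u_k-c)$ is Cauchy in $L^2(m)$ for every maximizing sequence. Applying~\eqref{eq:cauchy} to the $k$-th terms of two such sequences shows that they give the same limit. By~\eqref{eq:table}, $H_u$ is a fixed multiple of $\psi(u-c)^2$ in the entropic case and of $\psi(u-c)$ in the quadratic case. The claim follows, because by Cauchy--Schwarz $a_k\to a$ in $L^2(m)$ implies both $a_k^2\to a^2$ and $a_k\to a$ in $L^1(m)$.

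\medskip\noindent
\emph{Step 2: $L(H,v)\le S$ for every $v\in U$.}

For $k\ge2$, choose $u_k\in U$ with $D(u_k)\ge S-1/k^2$, and put
\[
w_k:=\Bigl(1-\frac1k\Bigr)u_k+\frac1k\,v,\qquad h_k:=H_{w_k}.
\]
The sequence $(w_k)$ is maximizing because $D$ is concave, so $h_k\to H$ in $L^1(m)$ by Step~1. Since $L(h_k,\cdot)$ is affine, \eqref{eq:L} gives
\begin{align*}
S\ge D(w_k)=L(h_k,w_k)&=\Bigl(1-\frac1k\Bigr)L(h_k,u_k)+\frac1k\,L(h_k,v)\\
&\ge\Bigl(1-\frac1k\Bigr)\Bigl(S-\frac1{k^2}\Bigr)+\frac1k\,L(h_k,v).
\end{align*}
Therefore $L(h_k,v)\le S+1/k$. Pass to a subsequence along which $h_k\to H$ almost everywhere. The integrands of $L(h_k,v)$ then converge almost everywhere to that of $L(H,v)$, and they all lie above the bounded function $v-R^*(v-c)$. Fatou's lemma gives $L(H,v)\le S$.

\medskip\noindent
\emph{Step 3: strong duality and existence of a barycenter.}

Step~2 says that
\begin{equation}\label{eq:key}
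\int\bigl(cH+R(H)\bigr)\dd m+\int v(1-H)\dd m\le S\qquad\text{for all }v\in U.
\end{equation}
The second integral is thus a linear function of $v$ that is bounded above on the vector space $U$, so it vanishes. Let $\pi_i:=H(i,\cdot,\cdot)\,\xi_i$, a finite nonnegative measure, and let $\alpha_i$ and $\beta_i$ be its first and second marginals. The vanishing means that
\[
\sum_i\lambda_i\left(\int f_i\dd\mu_i-\int f_i\dd\alpha_i-\int g_i\dd\beta_i\right)=0
\qquad\text{whenever }\sum_i\lambda_ig_i=0 .
\]
Finite Borel measures on $\X$ are determined by their integrals of continuous functions. Taking one $f_i$ arbitrary and all other potentials zero gives $\alpha_i=\mu_i$, so $\pi_i$ has mass one. For $i\ne j$ and $g\in C(\X)$, taking $g_i=g/\lambda_i$, $g_j=-g/\lambda_j$ and all other potentials zero gives $\beta_i=\beta_j$. Hence there is one $\nu^*\in\prob(\X)$ with $\pi_i\in\Pi(\mu_i,\nu^*)$ for all $i$. By~\eqref{eq:W} and~\eqref{eq:key},
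\[
\sum_i\lambda_iW_R^{\xi_i}(\mu_i,\nu^*)\le\int\bigl(cH+R(H)\bigr)\dd m\le S.
\]
By~\eqref{eq:weaksum}, no $\nu$ has value below $S$. So $\nu^*$ solves~\eqref{eq:primal}, the minimum equals $S$, and each $\pi_i$ is an optimal plan.

\medskip\noindent
\emph{Step 4: the individual dual problems.}

Let $\{(f_i,g_i)\}_{i=1}^n$ solve~\eqref{eq:dual} and let $\nu$ solve~\eqref{eq:primal}. By Step~3, both sides of~\eqref{eq:weaksum} equal $S$. That inequality holds term by term and the weights are positive, so $D^{\xi_i}_{\mu_i,\nu}(f_i,g_i)=W_R^{\xi_i}(\mu_i,\nu)$ for each $i$. By~\eqref{eq:weak}, no pair $(f,g)$ gives a larger value. This proves~\eqref{eq:each}.
\end{proof}

\end{document}
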